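# JOINT SMALL BALL PROBABILITIES OF GAUSSIAN FUNCTIONAL DATA: WHEN ARE THEY OF THE ORDER OF THE PRODUCT?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel estimation for dependent functional data often assumes that two observations fall in the same small ball with probability at most a constant times the squared small ball probability. This paper studies when that assumption is true for stationary Gaussian sequences. In any separable Banach space, the ratio of the two quantities at the mean curve converges to $e^I$, where $I\in[0,\infty]$ is the mutual information of the two observations. For $I<\infty$, we prove a reverse correlation inequality for arbitrary convex sets. Under the same condition we find the exact asymptotics of the ratio at a randomly drawn curve, in probability for any norm and almost everywhere for a Hilbert norm. An additional trace, which may diverge, appears there. For Hilbert-valued Gaussian sequences with nonnegative correlation operators, we obtain necessary and sufficient conditions for the assumption to hold at one curve, at almost every curve, and at every curve. The three conditions are different.

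**Keywords:** small ball probability, functional data, quasi-associated data, Gaussian correlation inequality, mutual information.

# 1. Introduction

In nonparametric functional statistics, rates of convergence are governed by the small ball probability $\phi_x(h)=\mathbb P(X\in B(x,h))$ (Ferraty and Vieu, 2006). For dependent data, the probability that two observations fall in the same ball must also be controlled. Masry (2005) assumed it to be $O(\phi_x^2(h))$ for mixing sequences. Quasi-associated sequences were treated by Douge (2018), Daoudi and Mechab (2019), and Hamri, Dib, and Rabhi (2022). In the last paper, which concerns the conditional distribution function, this bound is hypothesis (H6). In finite dimension it follows from a bounded joint density and a marginal density bounded away from zero near $x$. In infinite dimension there is no such justification, even for Gaussian sequences, which are basic examples of quasi-association (Shashkin, 2002).

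Much is known about a single ball; see Li (1992), Mas (2009), and Bongiorno and Goia (2015). Dereich and Lifshits (2005) studied balls with random centres on the logarithmic scale. For two balls centred at the mean, the ratio of the joint probability to the product is at least one, by the Gaussian correlation inequality of Royen (2014). Shao (2003) bounded this ratio from above by a determinant, for symmetric boxes in finite dimension. Away from the mean the symmetry is lost. Nor can one appeal to Lebesgue's differentiation theorem: it fails for some Gaussian measures on Hilbert space (Preiss, 1981), and the positive result of Tišer (1988) needs very rapidly decreasing eigenvalues.

The aim of this work is to find the asymptotics of the ratio and to deduce exact criteria for (H6). An example shows what happens. Let the principal component scores of a Hilbert-valued sequence be independent stationary Gaussian autoregressions of order one, with variances $k^{-\alpha}$ and autocorrelations $k^{-\beta}/2$, where $\alpha>1$ and $\beta\ge0$. This sequence is quasi-associated, with exponentially decreasing covariance coefficients. Corollary 4.1 and Theorem 4.4 give:

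| Range of $\beta$ | Curves at which (H6) holds |
|---|---|
| $\beta\le1/2$ | none |
| $1/2<\beta\le1$ | a null set containing the Cameron–Martin space |
| $1<\beta<\alpha$ | a meagre set of probability one |
| $\beta\ge\alpha$ | all |

We use the fact that a Gaussian measure conditioned on a convex set is sub-Gaussian about its barycentre (Brascamp and Lieb, 1976; see Hargé, 2004, for an application to Wiener spaces). The upper bound of Theorem 4.1 extends that of Shao to sets without symmetry, and Theorem 4.2(a) is a limit of the classical Onsager–Machlup type. The main new steps are the converse for infinite information and the analysis of the barycentre of a ball whose centre lies outside the Cameron–Martin space.

# 2. The model

Let $\mu$ be a centred Gaussian measure with full support on an infinite-dimensional separable Banach space $(E,\|\cdot\|)$. Choose $\xi_1,\xi_2,\ldots\in E^*$ forming an orthonormal basis of the closure of $E^*$ in $L^2(\mu)$, and put

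$$\xi=(\xi_k)_{k\ge1},\qquad e_k=\int \xi_k(x)\,x\,\mu(dx),\qquad Ju=\sum_k u_ke_k\quad(u\in\ell^2).$$

The Cameron–Martin space $J\ell^2$ is dense in $E$ and has measure zero. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\ell^2$, and $P_N$ for the projection on the first $N$ coordinates. The operator and Hilbert–Schmidt norms are $\|D\|$ and $\|D\|_2$.

Let $\eta$ be an independent copy of $\xi$. For $u\in\ell^2$ and $\|D\|_2<\infty$, the expressions $\langle u,\xi\rangle$, $D\xi$, $\langle\xi,D\eta\rangle$ and

$$H_D(\xi)=\sum_{k,l}D_{kl}(\xi_k\xi_l-\delta_{kl})$$

are understood as $L^2$ limits.

Let $(X,Y)$ be jointly Gaussian, with both marginals equal to $\mu$. Its *correlation operator* is the contraction $R$ of $\ell^2$ with entries $R_{kl}=\mathbb E\,\xi_k(X)\xi_l(Y)$. Its mutual information is

$$I=-\tfrac12\log\det(\mathrm{Id}-RR^*)$$

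if $\|R\|<1$ and $\|R\|_2<\infty$, and $I=\infty$ otherwise (Gelfand and Yaglom, 1959). In particular,

$$\tfrac12\max\{\|R\|_2^2,\,-\log(1-\|R\|^2)\}\le I\le\tfrac12\kappa\|R\|_2^2,\qquad \kappa=\frac1{1-\|R\|^2}.\tag{1}$$

We study the ratios

$$r(A,B)=\frac{\mathbb P(X\in A,\,Y\in B)}{\mu(A)\mu(B)},\qquad r_h(x,y)=r\big(B(x,h),B(y,h)\big).$$

Suppose that $I<\infty$. Let $\rho_k$ be the nonzero singular values of $R$, with orthonormal systems $(f_k)$ and $(f'_k)$ such that $Rv=\sum_k\rho_k\langle f_k',v\rangle f_k$. Put

$$q_\rho(\alpha,\beta)=\frac{\beta^2}2-\frac{(\beta-\rho\alpha)^2}{2(1-\rho^2)},\qquad q(u,v)=\sum_kq_{\rho_k}\big(\langle f_k,u\rangle,\langle f_k',v\rangle\big).$$

The bivariate normal density and Kakutani's theorem give

$$\frac{d\mathbb P_{(X,Y)}}{d(\mu\otimes\mu)}(x,y)=\exp\{I+q(\xi(x),\xi(y))\},\tag{2}$$

where the series converges almost everywhere and in $L^2(\mu\otimes\mu)$. Since

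$$q_\rho(\alpha,\beta)=\rho\alpha\beta-\frac{\rho^2(\alpha^2-2\rho\alpha\beta+\beta^2)}{2(1-\rho^2)},$$

we can write

$$q(u,v)=\langle u,Rv\rangle-p(u,v),\qquad 0\le p(u,v)\le\kappa\big(|R^*u|^2+|Rv|^2\big),\tag{3}$$

where $p$ is a continuous quadratic form in $(R^*u,Rv)$.

The notation $R\ge0$ means that $R$ is self-adjoint and positive semidefinite. In that case

$$q(u,u)=\sum_k\frac{\rho_k}{1+\rho_k}\langle f_k,u\rangle^2\ge\tfrac12\langle u,Ru\rangle.\tag{4}$$

For a convex Borel set $A$ with $\mu(A)>0$, let $\mathbb E_A$ denote expectation under $\mu(\cdot\mid A)$. The *barycentre* $a(A)=\mathbb E_A\xi$ belongs to $\ell^2$ by Bessel's inequality. We put $a_h(x)=a(B(x,h))$.

# 3. Assumptions

**(A1)** The sequence $(X_i)_{i\in\mathbb Z}$ is stationary and Gaussian, with marginal law $\mu$ as in Section 2.

We write $R_j$, $I_j$ and $r_h^{(j)}$ for the quantities attached to $(X_0,X_j)$, $j\ge1$. Statements without the index $j$ concern any pair $(X,Y)$ as in Section 2.

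**Definition 3.1.** Hypothesis **(H6)** holds at $x\in E$ if

$$\limsup_{h\to0}\ \sup_{j\ge1}\ \frac{\mathbb P\big(X_0\in B(x,h),\,X_j\in B(x,h)\big)}{\phi_x^2(h)}<\infty.$$

The next two assumptions are used only where stated.

**(A2)** The space $E$ is a Hilbert space, and $\xi_k$ is the $k$-th standardized principal component score. Thus $\|x\|^2=\sum_k\lambda_k\xi_k(x)^2$, where $\lambda_1\ge\lambda_2\ge\dots>0$ are the eigenvalues of the covariance operator.

**(A3)** $R_j\ge0$ for every $j\ge1$.

Under (A2), we put, for $s>0$,

$$W_s=\operatorname{diag}\Big(\frac{s\lambda_k}{1+s\lambda_k}\Big),\qquad \tau(s)=\sum_kR_{kk}\Big(\frac{s\lambda_k}{1+s\lambda_k}\Big)^2,$$

and write $\tau_j(s)$ when $R=R_j$. Note that $W_s\xi(x)\in\ell^2$ for every $x\in E$, and that $R_{kk}$ is the correlation between the $k$-th scores of $X$ and $Y$.

# 4. Main results

All limits in $h$ are taken as $h\to0$.

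**Theorem 4.1.** Let $I<\infty$, and let $A,B$ be convex Borel sets of positive measure, with barycentres $a,b$. Then

$$\mathbb P(X\in A,\,Y\in B)\le e^{\,I+\langle a,Rb\rangle}\,\mu(A)\,\mu(B).\tag{5}$$

Moreover, with $\delta=\mathbb E_A|R^*(\xi-a)|^2+\mathbb E_B|R(\xi-b)|^2\le2\|R\|_2^2$,

$$\log r(A,B)\ge I+q(a,b)-\kappa\delta.\tag{6}$$

**Theorem 4.2.** Let $u,v\in\ell^2$.

(a) If $I<\infty$, then $r_h(Ju,Jv)\to e^{I+q(u,v)}$.

(b) If $I=\infty$, then $r_h(0,0)\to\infty$. If in addition $\|R\|<1$, then $r_h(Ju,Jv)\to\infty$.

(c) If $R\ge0$, then $\liminf r_h(x,x)\ge e^I$ for every $x\in E$, whether $I$ is finite or not.

In particular, $r_h(0,0)\to e^I$ for every Gaussian pair, whatever the norm.

**Theorem 4.3.** Let $I<\infty$, and put $\Lambda=I+H_R(\xi)-p(\xi,\xi)$.

(a) The ratio $r_h(x,y)$ converges to the density (2) in $\mu\otimes\mu$-probability. On the diagonal,

$$\log r_h(x,x)-t_h\to\Lambda(x)\quad\text{in $\mu$-probability},\qquad t_h=\int\langle a_h,Ra_h\rangle\,d\mu.$$

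If $R\ge0$, then $t_h\to\operatorname{tr}R\in[0,\infty]$.

(b) Under (A2), $r_h(x,y)$ converges to the density (2) $\mu\otimes\mu$-almost everywhere. For $\mu$-almost every $x$,

$$\log r_h(x,x)-\tau(s_x(h))\to\Lambda(x),\qquad\text{where } s_x(h)=\frac{\phi_x'(h)}{h\,\phi_x(h)}\to\infty.$$

Part (b) requires no condition on the decay of the eigenvalues. These results lead to the following criteria.

**Theorem 4.4.** Assume (A1) and (A3).

(a) (H6) holds at some curve if and only if $\sup_jI_j<\infty$. It then holds at every curve of $J\ell^2$.

(b) Under (A2), (H6) holds at $\mu$-almost every curve if and only if $\sup_j\|R_j\|<1$, every $R_j$ has finite trace, and $\mathbb E\sup_j|R_j^{1/2}\xi|^2<\infty$. Otherwise it fails at $\mu$-almost every curve.

(c) (H6) holds at every curve if and only if $\sup_jI_j<\infty$ and there is $c<\infty$ such that $\langle v,R_jv\rangle\le c\|Jv\|^2$ for all $j$ and all $v\in\ell^2$. Otherwise it holds only on a meagre set.

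**Theorem 4.5.** Assume (A1), with no sign condition.

(a) (H6) holds at the mean curve $x=0$ if and only if $\sup_jI_j<\infty$.

(b) Assume also (A2) and $\sum_jI_j<\infty$. Then (H6) holds at $\mu$-almost every curve if $\sup_{j,s}\tau_j(s)<\infty$, and fails at $\mu$-almost every curve otherwise.

**Corollary 4.1.** Assume (A1)–(A2). Let $(X_i)$ be Markov, for instance a functional autoregression of order one, and put $R=R_1$.

(a) Let $R\ge0$. Then (H6) holds at some curve, at almost every curve, or at every curve if and only if $\|R\|<1$ and, respectively,

$$\operatorname{tr}R^2<\infty,\qquad\operatorname{tr}R<\infty,\qquad R\le c\operatorname{diag}(\lambda_k)\ \text{ for some }c.$$

(b) Let $R=R^*$. Then (H6) holds at almost every curve if and only if $I_1<\infty$ and $\sup_s\tau_1(s)<\infty$.

(c) For arbitrary $R$, if (H6) holds at the mean curve, then $(X_i)$ is geometrically $\beta$-mixing.

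As a further example, cut a stationary Ornstein–Uhlenbeck process into consecutive segments of unit length, viewed in $C[0,1]$ or $L^2[0,1]$ (Bosq, 2000). Since $X_0(1)=X_1(0)$, we have $\|R_1\|=1$. By Theorem 4.5(a), (H6) fails at the mean curve.

The proofs are based on the following decomposition. Let $I<\infty$, and let $\mathbb E_{A,B}$ denote expectation when $\xi$ and $\eta$ are the coordinates of independent elements with laws $\mu(\cdot\mid A)$ and $\mu(\cdot\mid B)$. By (2),

$$\log r(A,B)=I+q(a,b)+\log\mathbb E_{A,B}\,e^{\Delta},\qquad\Delta=q(\xi,\eta)-q(a,b).\tag{7}$$

Lemmas 4.1–4.3 control the last term, and Lemmas 4.4–4.6 describe the barycentres. All sets in these lemmas are convex, Borel and of positive measure, and $D$ is any Hilbert–Schmidt operator.

**Lemma 4.1.** For $u\in\ell^2$,

$$\mathbb E_A\langle u,\xi-a\rangle^2\le|u|^2,\qquad\mathbb E_Ae^{\langle u,\xi-a\rangle}\le e^{|u|^2/2}.$$

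Moreover, $\mathbb E_A|D(\xi-a)|^2$ is at most $\|D\|_2^2$ and tends to zero as $\operatorname{diam}A\to0$.

**Lemma 4.2.** If $I<\infty$, then

$$\mathbb E_{A,B}\,e^{q(\xi,\eta)}\le e^{\langle a,Rb\rangle},\qquad\mathbb E_{A,B}\,e^{\frac32q(\xi-a,\eta-b)}\le e^{\|R\|_2^2}.$$

**Lemma 4.3.** Let $I<\infty$, and let the diameters of $A_n$ and $B_n$ tend to zero. If $R^*a(A_n)$ and $Ra(B_n)$ converge in $\ell^2$, then $\mathbb E_{A_n,B_n}e^\Delta\to1$.

**Lemma 4.4.** We have $\|Ja_h(x)-x\|\le h$ for all $x$. For $u\in\ell^2$, $|a_h(Ju)|\le|u|$ and $a_h(Ju)\to u$ in $\ell^2$. If $x,y$ are independent with law $\mu$, then $|a_h(x)|$ has all moments, $\mathbb E\langle u,a_h(x)\rangle^2\le|u|^2$, and the following limits hold in $L^2$:

$$Da_h(x)\to D\xi(x),\qquad\langle a_h(x),Da_h(y)\rangle\to\langle\xi(x),D\xi(y)\rangle,$$

$$\langle a_h(x),Da_h(x)\rangle-\mathbb E\langle a_h(x),Da_h(x)\rangle\to H_D(\xi(x)).$$

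**Lemma 4.5.** Under (A2), for every $x\in E$, the function $s_x$ is continuous on $(0,\infty)$, $s_x(h)\to\infty$, and

$$|a_h(x)-W_{s_x(h)}\xi(x)|\to0.$$

**Lemma 4.6.** Under (A2), let $\xi,\eta$ be independent standard Gaussian sequences. As $s,s'\to\infty$, the quantities

$$DW_s\xi,\qquad\langle W_s\xi,DW_{s'}\eta\rangle,\qquad\langle W_s\xi,DW_s\xi\rangle-\operatorname{tr}(W_sDW_s)$$

converge almost surely to $D\xi$, $\langle\xi,D\eta\rangle$ and $H_D(\xi)$, respectively. For each of them, the supremum of its norm over $s,s'$ has second moment at most $64\|D\|_2^2$.

**Proof of Theorem 4.1.** Inequality (5) follows from (2) and Lemma 4.2. By independence and (3),

$$\mathbb E_{A,B}\Delta=-\mathbb E_{A,B}\,p(\xi-a,\eta-b)\ge-\kappa\delta.$$

Jensen's inequality in (7) gives (6). The bound on $\delta$ comes from Lemma 4.1. ∎

**Proof of Theorem 4.2.** Part (a) follows from (7) and Lemmas 4.3 and 4.4.

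(b) Fix $N$ and $\varepsilon>0$, and define a probability measure by

$$d\mathbb P^0=c\exp\{-|P_N\xi(X)|^2/(2\varepsilon^2)\}\,d\mathbb P,\qquad c=(1+\varepsilon^{-2})^{N/2}.$$

Under $\mathbb P^0$ the pair $(X,Y)$ is still centred Gaussian. With $B=B(0,h)$, Royen's inequality (Lemma 5.3) gives

$$c\,\mathbb P(X\in B,Y\in B)\ge\mathbb P^0(X\in B,Y\in B)\ge\mathbb P^0(X\in B)\,\mathbb P^0(Y\in B).\tag{8}$$

The functionals $\xi_k$ are continuous, so $\mathbb P^0(X\in B)\sim c\,\mu(B)$.

Under $\mathbb P$ and given $Y$, the vector $P_N\xi(X)$ is Gaussian in $\mathbb R^N$, with mean $m=P_NR\xi(Y)$ and covariance $K=\mathrm{Id}-P_NRR^*P_N$. Hence

$$\frac{\mathbb P^0(Y\in B)}{\mu(B)}=c'\,\mathbb E_B\exp\{-\tfrac12\langle m,(\varepsilon^2\mathrm{Id}+K)^{-1}m\rangle\},$$

where

$$c'=\det\Big(\mathrm{Id}-\frac{P_NRR^*P_N}{1+\varepsilon^2}\Big)^{-1/2}.$$

Since $a(B)=0$, Lemma 4.1 gives $\mathbb E_B|m|^2\to0$. Thus $\mathbb P^0(Y\in B)\sim c'\mu(B)$, and (8) yields $\liminf r_h(0,0)\ge c'$.

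If $I=\infty$, then either the trace of $P_NRR^*P_N$ tends to infinity or its norm tends to one. In both cases $c'$ can be made arbitrarily large, so $r_h(0,0)\to\infty$.

If $\|R\|<1$, the operator $\begin{pmatrix}\mathrm{Id}&R\\R^*&\mathrm{Id}\end{pmatrix}$ is invertible. Therefore $(Ju,Jv)$ belongs to the Cameron–Martin space of $(X,Y)$. Lemma 5.1(b), applied to the numerator and to the denominator, gives $r_h(Ju,Jv)\ge c''r_h(0,0)$ with $c''>0$ independent of $h$.

(c) If $I<\infty$, use (6), (4) and the convergence $\delta\to0$ from Lemma 4.1.

Let $I=\infty$. For $0<t<1$ put $R'=tR^{1/2}P_NR^{1/2}$. Then $0\le R'\le R$, and hence $R'^{\otimes n}\le R^{\otimes n}$ for every $n$. By Lemma 5.1(e), $r_h(x,x)$ is at least the corresponding ratio for a pair with correlation operator $R'$. That pair has finite information $I'$, so $\liminf r_h(x,x)\ge e^{I'}$. The nonzero eigenvalues of $R'$ are those of $tP_NRP_N$. By (1), $I'\to\infty$ as $t\to1$ and $N\to\infty$. ∎

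**Proof of Theorem 4.3.** (a) Every sequence $h_n\to0$ has a subsequence along which the limits of Lemma 4.4 hold almost everywhere for $D=R$ and $D=R^*$. Along it, Lemma 4.3, (7) and (3) give

$$\log r_h(x,y)=I+\langle a_h(x),Ra_h(y)\rangle-p(\xi(x),\xi(y))+o(1).\tag{9}$$

This holds for almost every pair $(x,y)$, and also with $y=x$ for almost every $x$. The last two limits of Lemma 4.4 now give both convergences in probability.

If $R\ge0$, then $t_h=\sum_k\rho_k\mathbb E\langle f_k,a_h\rangle^2$. Each expectation is at most one and tends to one, so $t_h\to\operatorname{tr}R$.

(b) By Lemmas 4.5 and 4.6, $Da_h\to D\xi$ almost everywhere for each Hilbert–Schmidt $D$. Thus (9) holds without passing to a subsequence. The vectors $RW_s\xi$ and $R^*W_s\xi$ are almost surely bounded in $s$. Replacing each barycentre in the inner product of (9) by its approximation from Lemma 4.5 therefore changes that product by $o(1)$. Lemma 4.6 finishes the proof. ∎

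**Proof of Theorem 4.4.** (a) Necessity follows from Theorem 4.2(c). Conversely, (5) and Lemma 4.4 give $\log r_h^{(j)}(Ju,Ju)\le I_j+|u|^2$.

(c) Under the stated conditions, (5) and Lemma 4.4 give

$$\log r^{(j)}_h(x,x)\le I_j+c(\|x\|+h)^2,$$

so (H6) holds everywhere.

For the converse, note that $h\mapsto\log\phi_x(h)$ is finite and concave on $(0,\infty)$, hence continuous. Spheres are therefore null sets, and $r_h^{(j)}(x,x)$ is continuous in $x$. The set where (H6) holds is thus the union of the closed sets

$$E_M=\{x:\ r_h^{(j)}(x,x)\le M\text{ for all }j\text{ and all }h<1/M\},\qquad M=2,3,\ldots$$

If this union is not meagre, then $\sup_jI_j<\infty$ by (a), and some $E_M$ contains a ball $B(Jv_0,\varepsilon)$. Theorem 4.2(a) and (4) give

$$|R_j^{1/2}(v_0+v)|^2\le2\log M\qquad\text{whenever }\|Jv\|<\varepsilon.$$

Hence $|R_j^{1/2}v|^2\le8\log M$ for these $v$. The required inequality follows by homogeneity.

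(b) Suppose that (H6) holds on a set of positive measure. By (a) and (1), $\sup_jI_j<\infty$ and $\sup_j\|R_j\|<1$. Since $\tau_j(s)\uparrow\operatorname{tr}R_j$, Theorem 4.3(b) shows that each trace is finite. Thus $R_j^{1/2}$ is Hilbert–Schmidt, and $R_j^{1/2}a_h\to R_j^{1/2}\xi$ almost everywhere. By (6) and (4),

$$\liminf\log r_h^{(j)}(x,x)\ge\tfrac12|R_j^{1/2}\xi(x)|^2\quad\text{almost everywhere.}$$

So $\sup_j|R_j^{1/2}\xi|$ is finite with positive probability. It is square integrable by Lemma 5.1(d).

Conversely, the stated conditions imply $\sup_j\operatorname{tr}R_j<\infty$, and so $\sup_jI_j<\infty$ by (1). Consider the seminorm $\mathcal N(v)=\sup_j|R_j^{1/2}v|\le|v|$. Since

$$R_j^{1/2}P_N\xi=\mathbb E\big(R_j^{1/2}\xi\mid\xi_1,\dots,\xi_N\big),$$

the sequence $\mathcal N(P_N\xi)$ is an $L^2$-bounded submartingale. Its supremum is almost surely finite. Each $W_s$ is a convex combination of the $P_N$; see (13) below. By Lemma 4.5, $\mathcal N(a_h)\le1+\sup_N\mathcal N(P_N\xi)$ for small $h$. Inequality (5) gives (H6). ∎

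**Proof of Theorem 4.5.** Part (a) follows from Theorem 4.2(a)–(b) and from (5) with $a=b=0$.

(b) By (1), $\sum_j\|R_j\|_2^2<\infty$ and $\sup_j\|R_j\|<1$. Summing the maximal inequalities of Lemma 4.6 over $j$ shows that, for almost every $x$, the quantities

$$|R_jW_s\xi|,\qquad|R_j^*W_s\xi|,\qquad|\langle W_s\xi,R_jW_s\xi\rangle-\tau_j(s)|$$

are bounded uniformly in $j$ and $s$. Lemma 4.5, (3), (5) and (6) then give

$$\limsup_{h\to0}\ \sup_j\big|\log r_h^{(j)}(x,x)-\tau_j(s_x(h))\big|<\infty.$$

On every interval $(0,h_0)$ the function $s_x$ takes all sufficiently large values. Bounded values of $s$ do not affect the criterion, because $|\tau_j(s)|\le s^2\sum_k\lambda_k^2$. Both assertions follow. ∎

**Proof of Corollary 4.1.** The Markov property gives $R_j=R^j$. If $R\ge0$, then $0\le R_j\le R$, and (a) follows from Theorem 4.4.

For any $R$ with $I_1<\infty$, we have

$$I_j\le\tfrac12\kappa\|R\|_2^2\|R\|^{2j-2},\qquad|\tau_j(s)|\le\|R\|_2^2\qquad(j\ge2).\tag{10}$$

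The first bound follows from (1). The second holds because the trace norm of $R^j$ is at most $\|R\|_2^2$. Theorem 4.5(b) therefore proves (b) when $I_1<\infty$.

If $R=R^*$ and (H6) holds almost everywhere, apply Theorems 4.2(c) and 4.3(b) to $R_2=R^2\ge0$. They give $\|R\|<1$ and $\operatorname{tr}R^2<\infty$, so $I_1<\infty$. This completes (b).

In (c), Theorem 4.5(a) gives $I_1<\infty$. The $j$-th $\beta$-mixing coefficient of a stationary Markov sequence is the total variation distance between the law of $(X_0,X_j)$ and $\mu\otimes\mu$ (Davydov, 1973). By Pinsker's inequality it is at most $\sqrt{I_j/2}$, and (10) applies. ∎

# 5. Proof of technical lemmas

We first state the known results that are used.

**Lemma 5.1** (Bogachev, 1998; for (e), Janson, 1997). A centred Gaussian measure $\mu$ on a separable Banach space has the following properties.

(a) It is log-concave.

(b) For $v\in\ell^2$,
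$$\int_{A+Jv}F\,d\mu=\int_AF(z+Jv)\,e^{-\langle v,\xi(z)\rangle-|v|^2/2}\,\mu(dz).$$
If $A$ is convex and symmetric, then $e^{-|v|^2/2}\mu(A)\le\mu(A+Jv)\le\mu(A)$.

(c) A Borel function satisfying $|F(x+Jv)-F(x)|\le L|v|$ has all moments and a Sobolev gradient with $|\nabla F|\le L$. Every $F$ in the Gaussian Sobolev space satisfies $\operatorname{Var}F\le\mathbb E|\nabla F|^2$.

(d) If the supremum of the absolute values of countably many centred jointly Gaussian variables is finite with positive probability, then it has all moments.

(e) If $F\in L^2(\mu)$ has Wiener chaos kernels $F_n$, then $\mathbb E F(X)F(Y)=\sum_{n\ge0}n!\,\langle F_n,R^{\otimes n}F_n\rangle$.

**Lemma 5.2** (Brascamp and Lieb, 1976). A probability measure on $\mathbb R^N$ with a log-concave density with respect to the standard Gaussian measure has covariance at most $\mathrm{Id}$.

**Lemma 5.3** (Royen, 2014). For a centred Gaussian measure $\gamma$ on $\mathbb R^N$ and symmetric convex sets $A,B$, we have $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$.

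Lemma 5.3 extends to the events in (8). Indeed, a closed centred ball of $E$ is a countable intersection of symmetric slabs, and an open ball is an increasing union of closed ones.

**Proof of Lemma 4.1.** Under $\mu(\cdot\mid A)$, the density of $P_N\xi$ with respect to the standard Gaussian measure is proportional to

$$z\mapsto\mathbb P\Big(\sum_{k\le N}z_ke_k+\sum_{k>N}\xi_k(X)e_k\in A\Big).$$

This function is log-concave by Lemma 5.1(a), and remains so after multiplication by $e^{\langle u,z\rangle}$. By Lemma 5.2, the logarithm of the Laplace transform of $P_N\xi$ has Hessian at most $\mathrm{Id}$ everywhere. This proves the two inequalities for finitely supported $u$. Fatou's lemma extends them to $\ell^2$.

Summing the variance bound over the rows of $D$ gives $\mathbb E_A|D(\xi-a)|^2\le\|D\|_2^2$. On $A$ we have $|\xi_k-a_k|\le\|\xi_k\|_{E^*}\operatorname{diam}A$. The convergence therefore holds for finite matrices, and then for all $D$ by approximation. ∎

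**Proof of Lemma 4.2.** Let $V$ be a random vector in $\mathbb R^N$ with $\mathbb Ee^{\langle u,V-\bar v\rangle}\le e^{|u|^2/2}$ for all $u$. Every concave quadratic function $F$ then satisfies

$$\log\mathbb Ee^{F(V)}\le\max_m\{F(m)-\tfrac12|m-\bar v|^2\}.\tag{11}$$

Indeed, the maximizer $m$ satisfies $\nabla F(m)=m-\bar v$. By concavity,

$$F(V)\le F(m)-|m-\bar v|^2+\langle m-\bar v,V-\bar v\rangle,$$

and (11) follows by taking exponential moments.

Put $U_k=\langle f_k,\xi\rangle$ and $V_k=\langle f_k',\eta\rangle$, with means $\bar u_k=\langle f_k,a\rangle$ and $\bar v_k=\langle f_k',b\rangle$. By Lemma 4.1, both $(U_k)_{k\le N}$ and $(V_k)_{k\le N}$ satisfy the hypothesis of (11). The function $q_\rho(\alpha,\cdot)$ is concave, and

$$\max_m\{q_\rho(\alpha,m)-\tfrac12(m-\beta)^2\}=\rho\alpha\beta-\tfrac12\rho^2\beta^2.$$

Apply (11) conditionally on $U$, and then Lemma 4.1 to $U$. This gives

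$$\mathbb E_{A,B}\exp\sum_{k\le N}q_{\rho_k}(U_k,V_k)\le\mathbb E_A\exp\sum_{k\le N}\Big(\rho_kU_k\bar v_k-\tfrac12\rho_k^2\bar v_k^2\Big)\le\exp\sum_{k\le N}\rho_k\bar u_k\bar v_k.$$

Fatou's lemma gives the first inequality.

For the second, replace $U$ and $V$ by their centred versions and use

$$\max_m\{\tfrac32q_\rho(\alpha,m)-\tfrac12m^2\}=\tfrac12\theta\alpha^2,\qquad\theta=\frac{3\rho^2}{4+2\rho^2}\le\min\{\tfrac12,\rho^2\}.$$

By (11), it remains to bound $\mathbb E\exp(\frac12\sum_{k\le N}\theta_kU_k^2)$. Let $Z_k$ be independent standard normal variables, independent of $U$. This expectation equals

$$\mathbb E\exp\sum_{k\le N}\sqrt{\theta_k}Z_kU_k\le\mathbb E\exp\Big(\tfrac12\sum_{k\le N}\theta_kZ_k^2\Big)=\prod_{k\le N}(1-\theta_k)^{-1/2}\le e^{\|R\|_2^2}.$$

Fatou's lemma applies again. ∎

**Proof of Lemma 4.3.** Put $\tilde\xi=\xi-a(A_n)$ and $\tilde\eta=\eta-a(B_n)$. All expectations below are $\mathbb E_{A_n,B_n}$. We have

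$$\Delta=L_n+q(\tilde\xi,\tilde\eta),\qquad L_n=\langle c_n,\tilde\xi\rangle+\langle c_n',\tilde\eta\rangle,$$

where $(c_n,c_n')$ is the gradient of $q$ at the pair of barycentres. By (3), this gradient is a bounded linear function of $(R^*a(A_n),Ra(B_n))$, so it converges. Lemma 4.1 gives $\mathbb EL_n^2\to0$ and $\delta\to0$, with $\delta$ as in Theorem 4.1. Also,

$$\mathbb E\langle\tilde\xi,R\tilde\eta\rangle^2\le\mathbb E|R^*\tilde\xi|^2\le\delta,\qquad\mathbb E\,p(\tilde\xi,\tilde\eta)\le\kappa\delta.$$

Hence $\mathbb E|\Delta|\to0$. By Hölder's inequality,

$$\mathbb Ee^{5\Delta/4}\le\big(\mathbb Ee^{\frac32q(\tilde\xi,\tilde\eta)}\big)^{5/6}\big(\mathbb Ee^{\frac{15}2L_n}\big)^{1/6}.$$

The right side is bounded by Lemmas 4.1 and 4.2. Uniform integrability gives $\mathbb Ee^\Delta\to1$. ∎

**Proof of Lemma 4.4.** Each $\ell\in E^*$ equals $\sum_k\ell(e_k)\xi_k$ in $L^2(\mu)$. Hence $\mathbb E_A\ell=\ell(Ja(A))$, and $Ja(A)$ is the mean of $\mu(\cdot\mid A)$. This gives $\|Ja_h(x)-x\|\le h$, and consequently

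$$|a_h(x)_k-\xi_k(x)|\le h\|\xi_k\|_{E^*}.\tag{12}$$

Let $\Sigma_t$ be the covariance of $\xi$ under $\mu(\cdot\mid A+tJv)$. Differentiating the formula of Lemma 5.1(b) gives

$$\frac d{dt}\langle u,a(A+tJv)\rangle=\langle u,(\mathrm{Id}-\Sigma_t)v\rangle.$$

By Lemma 4.1, $0\le\Sigma_t\le\mathrm{Id}$. Therefore

$$|a_h(x+Jv)-a_h(x)|\le|v|.$$

By symmetry, $a_h$ is odd. In particular $a_h(0)=0$ and $|a_h(Ju)|\le|u|$. This bound and the coordinatewise convergence (12) imply $a_h(Ju)\to u$ in norm.

Now let $x,y$ be independent with law $\mu$. By Lemma 5.1(c), $|a_h(x)|$ has all moments. Since $a_h$ is odd, the same lemma gives $\mathbb E\langle u,a_h(x)\rangle^2\le|u|^2$. It follows that

$$\mathbb E\langle a_h(x),Da_h(y)\rangle^2\le\mathbb E|Da_h(y)|^2\le\|D\|_2^2.$$

For a finite matrix $D$, the gradient of $\langle a_h,Da_h\rangle$ has norm at most $|(D+D^*)a_h|$. Thus

$$\operatorname{Var}\langle a_h,Da_h\rangle\le\mathbb E|(D+D^*)a_h|^2\le4\|D\|_2^2.$$

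This extends to every Hilbert–Schmidt $D$ by dominated convergence.

The three limits hold for finite matrices by (12). The bounds just proved are uniform in $h$, so the limits extend to every Hilbert–Schmidt $D$. ∎

**Proof of Lemma 4.5.** Fix $x$. Put $z_k=\xi_k(x)$, write $\xi_k$ for $\xi_k(X)$, and let

$$Q=\sum_k\lambda_k(\xi_k-z_k)^2,\qquad G(t)=\mathbb P(Q\le t),\qquad a(t)=a_{\sqrt t}(x).$$

For a finitely supported unit vector $u\in\ell^2$, let

$$G(\omega,t)=\mathbb P(\|X-x-\omega Ju\|^2\le t).$$

The characteristic function of this squared norm is

$$\theta\mapsto\prod_k(1-2i\theta\lambda_k)^{-1/2}\exp\frac{i\theta\lambda_k(z_k+\omega u_k)^2}{1-2i\theta\lambda_k}.$$

It decreases faster than any power of $|\theta|$, as do its derivatives in $\omega$, locally uniformly in $\omega$. So $G(\omega,t)$ is smooth. In particular, $s_x(h)=2G'(h^2)/G(h^2)$ is continuous.

*Step 1. For each integer $m\ge1$, $G^{1/m}$ is convex near zero.* Let $Q_0$ be the sum of the first $4m$ terms of $Q$, with distribution function $G_0$. Integrating a smooth positive density over a ball of $\mathbb R^{4m}$ gives, for $t\ge0$,

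$$G_0(t)^{1/m}=t^2g(\sqrt t),$$

with $g$ smooth and positive. The second derivative of this expression is $2g(0)+O(\sqrt t)$. Hence $G_0^{1/m}$ is convex on $(-\infty,t_m)$ for some $t_m>0$. By independence,

$$G(t)^{1/m}=\big\|G_0^{1/m}\big(t-(Q-Q_0)\big)\big\|_{L^m},$$

which is convex on the same interval by Minkowski's inequality. Consequently, on $(0,t_m)$,

$$\frac{G'}G\ge\frac mt,\qquad-(\log G)''\le\frac1m\Big(\frac{G'}G\Big)^2.$$

The first inequality shows that $s_x(h)\to\infty$.

*Step 2. The barycentre varies slowly with the radius.* The set

$$\{(w,\omega,t):\|w-x-\omega Ju\|^2\le t\}$$

is convex, so $\log G(\omega,t)$ is jointly concave by Lemma 5.1(a). Lemma 5.1(b) gives, at $\omega=0$,

$$\partial_\omega\log G=-\langle u,a(t)\rangle,\qquad\partial_\omega^2\log G=\operatorname{Var}(\langle u,\xi\rangle\mid Q\le t)-1\ge-1.$$

The Hessian is negative semidefinite, so its determinant is nonnegative. Therefore

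$$\langle u,a'(t)\rangle^2\le-(\log G)''(t).$$

Put $d(t)=a'(t)G(t)/G'(t)$. Since $u$ is arbitrary, Step 1 gives $|d(t)|^2\le1/m$ on $(0,t_m)$. Hence $|d(t)|\to0$ as $t\to0$.

*Step 3. An exact equation.* Let $M_k(t)=\mathbb E\,\xi_k\mathbb 1_{\{Q\le t\}}$. This function is smooth, vanishes for $t\le0$, and equals $G(t)a_k(t)$ for $t>0$. For smooth $F$ with compact support, Gaussian integration by parts gives

$$\mathbb E\,\xi_kF(Q)=2\lambda_k\mathbb E\,(\xi_k-z_k)F'(Q).$$

This says that $M_k+2\lambda_k(M_k'-z_kG')$ is constant. The constant is zero, as one sees for $t<0$.

Now $M_k'=G'(a_k+d_k)$. With $s=2G'/G$, we obtain $a_k=s\lambda_k(z_k-a_k-d_k)$, that is,

$$a(t)=W_s\xi(x)-W_sd(t).$$

Since $\|W_s\|\le1$, Step 2 completes the proof. ∎

**Proof of Lemma 4.6.** The diagonal entries $w_k$ of $W_s$ lie in $[0,1]$ and decrease to zero. With $w_0=1$ and $P_0=0$,

$$W_s=\sum_{N\ge0}(w_N-w_{N+1})P_N.\tag{13}$$

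The first two suprema are therefore bounded by the corresponding suprema over projections. Doob's inequality gives

$$\mathbb E\sup_N|DP_N\xi|^2\le4\|D\|_2^2.$$

Applying it in $N$ and then in $M$ gives

$$\mathbb E\sup_{N,M}\langle P_N\xi,DP_M\eta\rangle^2\le16\|D\|_2^2.$$

For the third quantity, use the identity

$$\langle W_s\xi,DW_s\xi\rangle-\operatorname{tr}(W_sDW_s)=\mathbb E\big[\langle W_s(\xi+\eta),DW_s(\xi-\eta)\rangle\,\big|\,\xi\big].$$

The sequences $(\xi\pm\eta)/\sqrt2$ are independent and standard Gaussian. Jensen's inequality and the second bound give the constant $64$.

The limits are immediate for finite matrices. For general $D$, apply the maximal inequalities to $D-P_LDP_L$ and let $L\to\infty$. ∎

# 6. Conclusion

For Gaussian functional data, the joint small ball hypothesis is governed by the correlations of the standardized coordinates. Exponential decay of covariances over time does not imply it. At the mean curve, it is equivalent to bounded mutual information for every norm. At a curve drawn from the law of the data, which is the case relevant to prediction, a trace of the correlation operator also enters. For Hilbert-valued sequences with nonnegative correlation operators, the criteria at one curve, almost every curve and every curve are complete.

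Some sign condition is needed in Theorem 4.2(c), since for $Y=-X$ and $x\ne0$ the joint probability vanishes for small $h$. We give no general criterion at typical curves when the information is infinite and the correlation operators are not nonnegative.

Failure of (H6) does not by itself mean that a kernel estimator fails, only that theorems assuming (H6) do not apply. By hypercontractivity (Janson, 1997), the joint probability is always at most $\phi_x(h)^{2/(1+\|R_j\|)}$. The weaker bound $O(\phi_x^{1+\varepsilon}(h))$, for some $\varepsilon>0$, therefore remains available whenever $\sup_j\|R_j\|<1$.
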